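# Diophantine Limits to the Accuracy of Pareto Set Coverings with a Fixed Pattern of Test Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sampling algorithm of Dellnitz, Schütze, and Hestermeyer subdivides boxes and deletes those whose test points are all dominated. We study how tight its coverings can be when one finite pattern of test points is repeated in every box. Consider $k$ strictly convex quadratic objectives in $n\ge k\ge2$ variables, with Pareto set in the interior of the domain. For almost every such problem, boxes of side $\delta$ leave a Hausdorff error of at least $\delta^\gamma$, up to a logarithm, where $\gamma=\max\{1/2,\ n/(n+2k-2)\}$. This exponent is attained by the nondominated test points of the complete partition. For grids and a fine initial partition, it is also attained locally by the algorithm itself. In contrast, one independent random point in each box of the complete partition gives the better exponent $n/(n+k-1)$. The proofs relate the error near nondegenerate, nonresonant Pareto points of $C^2$ problems to integer vectors close to the span of the gradients.

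**Key Words.** Multiobjective optimization, subdivision techniques, lower bounds, Diophantine approximation.

## 1. Introduction

When several objectives compete and their derivatives are unavailable, a natural way to locate the optimal compromises is to evaluate many points and discard the dominated ones. The sampling algorithm of Dellnitz, Schütze, and Hestermeyer (Ref. 1, Algorithm 4.3) does this on successively finer box collections. It is proposed there both as a method in its own right and as the final step for tightening a covering. According to Remark 2.4 of that paper, test points are usually placed on a fixed grid in low dimensions and at random in high dimensions.

The convergence analysis of Ref. 1 concerns a different, gradient-based algorithm and gives no rate. Later work added evolutionary search (Ref. 2) and inexact data (Ref. 3). Branch-and-bound methods obtain guarantees by using lower bounds for the objectives (Ref. 4). Algorithms are also known for finding all efficient lattice points of strictly convex quadratics (Ref. 5). Random search has been preferred to grid search for scalar problems in which few variables matter (Ref. 6). We know of no earlier determination of the typical distance between the nondominated grid points and the Pareto set.

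One might expect this distance to be of the order of the box size $\delta$, as it is for one smooth strongly convex objective. In this article, we show that it is much larger. Fix any finite pattern of test points, and let $2\le k\le n$. For almost every strictly convex quadratic problem with Pareto set in the interior of the domain, the distance is
$$\delta^{\gamma+o(1)},\qquad \gamma=\max\{1/2,\ n/(n+2k-2)\},\tag{1}$$
and no run of the sampling algorithm has a smaller order of Hausdorff error. The exponent does not depend on the number of points in the pattern.

The reason is arithmetic. The points that dominate a given point form a thin lens, nearly orthogonal to the gradients. Every integer vector sorts the test points into parallel layers. If that vector is close to the span of the gradients, the lens fits between two layers. For two quadratics in three variables, this leads to an explicit ternary quadratic form. When the form is nondegenerate, the error of the nondominated test points is $O(\delta^{2/3})$ exactly if the form is a multiple of an integer form without nontrivial integer zeros.

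Two techniques are borrowed. The flatness theorem was applied to thin caps in the study of integer convex hulls (Refs. 7–8). Athreya and Margulis used their random Minkowski theorem to find integer points at which random polynomials are small (Refs. 9–10).

The article is organized as follows. Section 2 collects the background. Section 3 translates the error into two Diophantine conditions. Section 4 derives the rates, and Section 5 contains examples.

## 2. Theoretical Background

Throughout, $2\le k\le n$, $Q=[0,1]^n$, and $F=(f_1,\dots,f_k):\mathbb R^n\to\mathbb R^k$ is of class $C^2$. We write $|\cdot|$ for the Euclidean norm and $h$ for the Hausdorff distance. Positive constants $c,C$ may depend on the problem, the pattern, the starting depth, and the neighborhoods chosen, but never on the current depth.

### 2.1. Pareto Optimality

A point $y$ *dominates* $x$ if $F(y)\le F(x)$ componentwise and $F(y)\ne F(x)$. The points not dominated by any point of $\mathbb R^n$ form the Pareto set $\mathcal P$. For $\beta\in\mathbb R^k$, put $F_\beta=\sum\beta_if_i$. A point $p$ is *substationary* if $\nabla F_\alpha(p)=0$ for some *multiplier* $\alpha\ge0$ with $\sum\alpha_i=1$. The closed set $\mathcal S$ of these points contains $\mathcal P$, and equals it for strictly convex objectives. For $p\in\mathcal S$, let
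$$W(p)=\operatorname{span}\{\nabla f_1(p),\dots,\nabla f_k(p)\},\qquad \theta(w,p)=\operatorname{dist}(w,W(p)).$$

**Definition 2.1.** A point $p_0\in\mathcal S\cap\operatorname{int}Q$ is *regular* if:

(a) $F(y)\le F(p_0)$ holds only for $y=p_0$;

(b) $DF(p_0)$ has rank $k-1$, and the multiplier $\alpha^0$ has positive entries;

(c) $H=\nabla^2F_{\alpha^0}(p_0)$ is positive definite.

Its *Gauss rank* is
$$d=\max_{\beta\in\mathbb R^k}\dim\big(W(p_0)+\nabla^2F_\beta(p_0)H^{-1}W(p_0)\big).\tag{2}$$

Clearly $k-1\le d\le\min\{n,2k-2\}$.

We recall the local structure at a regular point (cf. Ref. 11). Fix a closed ball $U_0\subset\operatorname{int}Q$ about $p_0$, a compact neighborhood $\mathcal A\subset(0,\infty)^k$ of $\alpha^0$, and $0<\mu\le L$ such that
$$\mu I\preceq\nabla^2F_\omega\preceq LI\quad\text{on }U_0,\qquad\omega\in\mathcal A.\tag{3}$$
If every $\nabla^2f_i(p_0)$ is positive definite, we require these bounds for the $f_i$ as well. By the implicit function theorem, $\nabla F_\omega(z)=\xi$ has a $C^1$ solution $z=Z(\omega,\xi)$, unique in $U_0$, for $(\omega,\xi)$ near $(\alpha^0,0)$.

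The multiplier of $p_0$ is unique, so multipliers of nearby points are close to $\alpha^0$. Hence, near $p_0$, the set $\mathcal S$ is a $(k-1)$-dimensional $C^1$ manifold parametrized by $Z(\alpha,0)$. Its tangent space at $p_0$ is $H^{-1}W(p_0)$. Define
$$\Phi(p,\beta)=\nabla F_\beta(p)\in W(p),\qquad p\in\mathcal S,\ \beta\in\mathbb R^k.$$
For $p$ near $p_0$, the map $\Phi(p,\cdot)$ restricts to an isomorphism from $E=\{\beta:\sum\beta_i=0\}$ onto $W(p)$, with uniformly bounded inverse. In particular, $\theta$ is continuous there.

The space in (2) is the image of $D\Phi(p_0,\beta)$. The maximum is attained on an open dense cone of vectors $\beta$. For each of them, the image under $\Phi$ of any neighborhood of $(p_0,\beta)$ contains a $d$-dimensional $C^1$ submanifold through $\Phi(p_0,\beta)$.

**Lemma 2.1.** Let $p_0$ be regular, and let $x$ and $p\in\mathcal S$ be sufficiently close to $p_0$. If $y\in Q$ and $F(y)\le F(x)$, then
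$$|y-p|\le\sqrt{L/\mu}\,|x-p|,\qquad |F(y)-F(x)|\le C|x-p|^2.$$

**Proof.** Definition 2.1(a) and compactness of $Q$ give $y\in U_0$. For the multiplier $\alpha\in\mathcal A$ of $p$,
$$\tfrac\mu2|y-p|^2\le F_\alpha(y)-F_\alpha(p)\le F_\alpha(x)-F_\alpha(p)\le\tfrac L2|x-p|^2.$$
This proves the first bound. It also shows that the nonnegative terms $\alpha_i(f_i(x)-f_i(y))$ sum to at most $\frac L2|x-p|^2$. Since the $\alpha_i$ are bounded away from zero, the second bound follows. □

### 2.2. Sampling Algorithm

The complete partition of depth $\ell$ consists of the boxes $\delta_\ell(m+[0,1]^n)\subset Q$, where $m\in\mathbb Z^n$ and $\delta_\ell=2^{-\ell}$. A *pattern* is a set $\Pi\subset[0,1]^n$ of $s\ge1$ points. The test points of the above box are $\delta_\ell(m+\Pi)$. We call $\Pi$ a *grid* if $\mathbb Z^n+\Pi$ is a translate of $g^{-1}\mathbb Z^n$ for some integer $g\ge1$.

**Algorithm 2.1.** See Ref. 1. Let $\hat{\mathcal B}_{\ell_0}$ be the complete partition of some depth $\ell_0$. For $\ell\ge\ell_0$, repeat the following steps.

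*Step 1. Selection.* Let $\mathcal B_\ell$ consist of the boxes of $\hat{\mathcal B}_\ell$ that have a test point not dominated by any test point of $\hat{\mathcal B}_\ell$.

*Step 2. Subdivision.* Bisect these boxes in all coordinates to obtain $\hat{\mathcal B}_{\ell+1}$.

Let $Q_\ell$ be the union of $\mathcal B_\ell$. The error in a neighborhood $V$ of $p_0$ is
$$e_\ell(V)=\sup\{\operatorname{dist}(z,\mathcal S):z\in Q_\ell\cap V\}.$$
Let $N_\ell$ be the set of nondominated points among all test points of the complete partition of depth $\ell$. A box of $\hat{\mathcal B}_\ell$ with a test point in $N_\ell$ is always selected.

A run *keeps* $p_0$ if $p_0\in\operatorname{int}Q_\ell$ for all $\ell\ge\ell_0$. If no coordinate of $p_0$ is a dyadic rational, the only alternative is that $p_0$ is deleted. For $p_0\in\mathcal P$, the distance $h(Q_\ell,\mathcal P)$ then stays bounded away from zero.

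**Definition 2.2.** Let $D=(\mathbb Z^n+\Pi-\Pi)\setminus\{0\}$. A regular point $p_0$ is *nonresonant* if $DF(p_0)u\neq0$ for all $u\in D$.

### 2.3. Lattice Points

We use the following published results.

**Theorem 2.1.** Flatness theorem; see Ref. 12. If a convex body in $\mathbb R^n$ contains no integer point, there is $w\in\mathbb Z^n\setminus\{0\}$ such that $w\cdot x$ varies by at most $C_n$ on the body.

**Theorem 2.2.** See Refs. 13 and 9. Let $\Lambda$ be a random lattice of covolume one in $\mathbb R^n$, $n\ge2$, distributed by the invariant probability measure. For a Borel set $\Omega\not\ni0$,
$$\Pr(\Lambda\cap\Omega\ne\emptyset)\le\operatorname{vol}\Omega,\qquad \Pr(\Lambda\cap\Omega=\emptyset)\le C_n/\operatorname{vol}\Omega.$$

**Theorem 2.3.** See Ref. 14. Let $q$ be a nondegenerate indefinite quadratic form on $\mathbb R^3$, and let $\lambda$ be a linear form whose kernel is a plane tangent to the cone $q=0$. If no nontrivial linear combination of $q$ and $\lambda^2$ has rational coefficients, then $\{(q(w),\lambda(w)):w\in\mathbb Z^3\}$ is dense in $\mathbb R^2$.

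## 3. Coverings and Integer Vectors

For $p\in\mathcal S$, $r>0$, and $w\in\mathbb Z^n\setminus\{0\}$, consider the conditions
$$r|w|\le\theta(w,p)\le\delta_\ell/r,\tag{A}$$
$$\max\{r|w|,\ \theta(w,p)\}\le\delta_\ell/r.\tag{B}$$
Under the hypotheses below, (A) is sufficient for an error of order $r$, and (B) is necessary.

**Remark 3.1.**

(a) Both conditions persist when $r$ is decreased. They also persist when a fixed invertible linear map is applied to $w$ and $W(p)$, provided that $r$ is replaced by $cr$.

(b) Let $J$ be a connected piece of $\mathcal S$ near a regular point. Suppose that (B) holds at one point of $J$ and that $\theta(w,\cdot)\ge r|w|$ at some point of $J$. By the intermediate value theorem, (A) holds somewhere on $J$.

### 3.1. Boxes That Are Never Removed

**Proposition 3.1.** Let $p_0$ be regular and nonresonant.

(a) Every run with sufficiently large $\ell_0$ keeps $p_0$.

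(b) For every run that keeps $p_0$, there are a neighborhood $U$ of $p_0$ and $c>0$ with the following property. If $\ell$ is large and (A) holds at some $p\in\mathcal S\cap U$, then there is $z\in Q_\ell$ with
$$|z-p|\le r,\qquad\operatorname{dist}(z,\mathcal S)\ge cr,\qquad\operatorname{dist}(z,N_\ell)\le\sqrt n\,\delta_\ell.$$

**Proof.** *Step 1. Short steps do not dominate.* Put $K=4(1+\sqrt n)L/\mu$, and call $u\in D$ *short* if $|u|\le K$. There are finitely many short vectors. For each of them, $DF(p_0)u$ is nonzero and orthogonal to $\alpha^0>0$, so it has a positive entry. By continuity, there is $\ell_1$ such that
$$F(x+\delta_ju)\not\le F(x)\qquad\text{for $x$ near $p_0$, $j\ge\ell_1$, and $u$ short.}\tag{4}$$
Let $p\in\mathcal S$ be near $p_0$, and let $x$ be a test point of depth $j$. If $|x-p|\le(1+\sqrt n)\delta_j$, Lemma 2.1 shows that any test point dominating $x$ has the form $x+\delta_ju$ with $u$ short. Thus, after increasing $\ell_1$,
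$$j\ge\ell_1,\quad |x-p|\le(1+\sqrt n)\delta_j\quad\Longrightarrow\quad x\in N_j.\tag{5}$$
If $\ell_0\ge\ell_1$, induction shows that every box containing $p_0$ is selected. This proves (a).

*Step 2. Construction of $z$.* Assume (A), and write $\theta=\theta(w,p)$. Then $\theta>0$, and $r\le1$ since $\theta\le|w|$. Let $\eta\in(0,\mu)$ be a small constant and put $t=\eta r/\theta$, so that $|tw|\le\eta$. Decompose
$$tw=\nabla F_\beta(p)+v,\qquad\beta\in E,\quad v\perp W(p).$$
Then $|\beta|\le C\eta$ and $|v|=t\theta=\eta r$. Let $\alpha$ be the multiplier of $p$, and put
$$\omega=\alpha+\beta,\qquad z=Z(\omega,tw),\qquad R=|z-p|.$$
For small $U$ and $\eta$, the point $z$ is defined and $\omega\in\mathcal A$. Since $\nabla F_\omega(z)-\nabla F_\omega(p)=v$, (3) and (A) give
$$R\le|v|/\mu\le r,\qquad R^2\le(\eta r)(t\theta)/\mu^2\le\eta t\delta_\ell/\mu^2.\tag{6}$$

*Step 3. Distance from $\mathcal S$.* Let $p'\in\mathcal S$ be nearest to $z$, with multiplier $\alpha'$. As $|p'-p|\le2\eta/\mu$, we can make $|\alpha'-\omega|$ as small as we wish by shrinking $U$ and $\eta$. Therefore
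$$|\nabla F_{\alpha'}(z)-\nabla F_{\alpha'}(p)-v|\le C|\alpha'-\omega|R\le|v|/2.$$
Since $\nabla F_{\alpha'}(p)\in W(p)$ is orthogonal to $v$, it follows that $|\nabla F_{\alpha'}(z)|\ge|v|/2$. But $\nabla F_{\alpha'}(p')=0$, so $|z-p'|\ge\eta r/(2L)$.

*Step 4. Survival at every depth.* We claim that every box $B\ni z$ of depth $j$, where $\ell_1\le j\le\ell$, has a test point in $N_j$. If $R\le\delta_j$, this follows from (5). Suppose that $R>\delta_j$.

The set $w\cdot\Pi+\mathbb Z$ has at most $s$ points per period. Hence it misses the interval $(w\cdot\pi-1/s,\ w\cdot\pi)$ for some $\pi\in\Pi$. Let $x$ be the test point of $B$ corresponding to $\pi$. Every test point $y$ of depth $j$ then satisfies
$$w\cdot(y-x)\notin(-\delta_j/s,\ 0).\tag{7}$$

Suppose that such a point $y$ dominates $x$. Since $|x-p|\le(1+\sqrt n)R$, Lemma 2.1 gives $|y-z|\le CR$ and $|F(y)-F(x)|\le CR^2$. The function $\psi(\zeta)=F_\omega(\zeta)-tw\cdot\zeta$ has zero gradient at $z$, so $|\psi(y)-\psi(x)|\le CR^2$ as well. By (6),
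$$t\,|w\cdot(y-x)|\le C_1R^2\le C_1\eta t\delta_\ell/\mu^2,$$
where $C_1$ does not depend on $\eta$. Choose $\eta<\mu^2/(sC_1)$. Then (7) forces $w\cdot(y-x)\ge0$.

Together with $F_\omega(y)\le F_\omega(x)$, this gives $\psi(y)\le\psi(x)$. By (3),
$$|y-z|\le\sqrt{L/\mu}\,|x-z|\le\sqrt{nL/\mu}\,\delta_j.$$
Thus $(y-x)/\delta_j$ is short, contrary to (4). The claim follows.

Finally, let $\ell_2=\max\{\ell_0,\ell_1\}$. Since the run keeps $p_0$, we have $z\in Q_{\ell_2}$ for small $U$ and $\eta$. The claim gives $z\in Q_\ell$ by induction, and also the bound on $\operatorname{dist}(z,N_\ell)$. □

In all our applications $r/\delta_\ell\to\infty$. The resulting lower bounds therefore hold for $\max_{x\in N_\ell}\operatorname{dist}(x,\mathcal S)$ too.

### 3.2. The Converse

**Proposition 3.2.**

(a) Let $p_0$ be regular, and let $x\in N_\ell\setminus\mathcal S$ be sufficiently close to $p_0$. Then (B) holds with $r=c\operatorname{dist}(x,\mathcal S)$, some $w$, and some $p\in\mathcal S$ satisfying $|p-p_0|\le C|x-p_0|$.

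(b) Suppose that all objectives are strongly convex and $\mathcal P\subset\operatorname{int}Q$. Then, for every $x\in N_\ell\setminus\mathcal P$, (B) holds with $r=c\operatorname{dist}(x,\mathcal P)$, some $w$, and some $p\in\mathcal P$. Moreover, every point of $\mathcal P$ is within $C\delta_\ell$ of $N_\ell$.

(c) Let $p_0$ be regular and nonresonant, let all $\nabla^2f_i(p_0)$ be positive definite, and let $\Pi$ be a grid. For every run that keeps $p_0$, there is a neighborhood $V$ of $p_0$ such that, for large $\ell$, every point of $Q_\ell\cap V$ is within $\sqrt n\,\delta_\ell$ of $N_\ell$.

**Proof.** (a) Let $p$ minimize $\max_i(f_i(\cdot)-f_i(x))$ on $Q$. Then $F(p)\le F(x)$, so $|p-p_0|\le C|x-p_0|$ by Lemma 2.1. The first-order condition for an interior minimax point shows that $p\in\mathcal S$, with a multiplier $\alpha$ supported on the maximizing indices. With $R=|x-p|\ge\operatorname{dist}(x,\mathcal S)$, we obtain
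$$\max_i(f_i(p)-f_i(x))=F_\alpha(p)-F_\alpha(x)\le-\mu R^2/2.\tag{8}$$
Consider the ellipsoid
$$\mathcal E(p,R)=\{p+v+v':\ v\in W(p),\ v'\perp W(p),\ |v|^2/R^4+|v'|^2/R^2\le c_0^2\}.$$
For a small constant $c_0$, it lies in $\operatorname{int}Q$, and Taylor's formula gives
$$f_i\le f_i(p)+\mu R^2/4\quad\text{on }\mathcal E(p,R),\qquad i=1,\dots,k.\tag{9}$$
All its points dominate $x$, so it misses a translate of $\delta_\ell\mathbb Z^n$. Theorem 2.1 provides $w\in\mathbb Z^n\setminus\{0\}$ whose projection $w'$ onto $W(p)$ satisfies
$$R^2|w'|+R\,\theta(w,p)\le C\delta_\ell.$$
As $R\le\sqrt n$, this implies (B) with $r=cR$.

(b) Minimize over $\mathbb R^n$ in the preceding argument. Then $p\in\mathcal P$, and all constants are uniform because $\mathcal P$ is a compact subset of $\operatorname{int}Q$. For the last assertion, take a test point within $\sqrt n\,\delta_\ell$ of a given Pareto point. It belongs to $N_\ell$ or is dominated by a point of $N_\ell$. Now apply the first estimate of Lemma 2.1, whose proof is valid throughout $Q$ in this case.

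(c) We use the notation of the proof of Proposition 3.1, increasing $\ell_1$ if necessary so that all points below lie in $U_0$. Let $y\in N_\ell$ be near $p_0$. Let $x$ be a test point of a box containing $y$, of depth $j$ with $\ell_1\le j<\ell$. We show that $x\in N_j$.

Otherwise some $x+\delta_ju$ dominates $x$, where $u\in g^{-1}\mathbb Z^n$, and $|u|>K$ by (4). Since $\delta_\ell\le\delta_j/2$, strong convexity of $f_i$ on $U_0$ gives
$$f_i(x+\delta_\ell u)-f_i(x)\le-\mu\delta_\ell\delta_j|u|^2/4.$$
Replacing $x$ by $y$ changes the left side by at most $L\sqrt n\,\delta_j\delta_\ell|u|$. As $|u|>K$, it remains negative for every $i$. Since $\Pi$ is a grid, $y+\delta_\ell u$ is a test point of depth $\ell$. This contradicts $y\in N_\ell$.

If $y$ is close enough to $p_0$, then $y\in\operatorname{int}Q_{\ell_2}$. By induction, all boxes containing $y$ are selected at depths $\ell_2,\dots,\ell-1$. Hence $y$ takes part in the selection at depth $\ell>\ell_2$.

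A test point near $p_0$ that is not in $N_\ell$ is dominated by such a point $y$, by Lemma 2.1. Thus, near $p_0$, only points of $N_\ell$ pass the dominance test. □

## 4. Rates of Approximation

### 4.1. A Bound for Individual Problems

**Theorem 4.1.** Let $p_0$ be regular and nonresonant, with Gauss rank $d\ge k$. For every run that keeps $p_0$, every neighborhood $V$ of $p_0$, and all large $\ell$,
$$e_\ell(V)\ge c\,\delta_\ell^{(n-d+1)/(n-d+2)}.$$
In particular, $e_\ell(V)\ge c\sqrt{\delta_\ell}$ if $d=n$.

**Proof.** Take a small connected neighborhood $J$ of $p_0$ in $\mathcal S$, with closure in the interior of $U\cap V$. Since $d>k-1$, there is $p_1\in J$ with $W(p_1)\ne W(p_0)$. Choose $\beta$ attaining (2) with $\Phi(p_0,\beta)\notin W(p_1)$. Then $\bigcup_{p\in J}W(p)$ contains a $d$-dimensional submanifold disjoint from $W(p_1)$.

Locally, this submanifold is a graph over $d$ of the coordinates, so it contains a point at which these coordinates are rational. After scaling, we obtain $p_2\in J$ and $\xi\in W(p_2)\setminus W(p_1)$ with $d$ integer coordinates.

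Put $\varepsilon=\delta_\ell^{1/(n-d+2)}$. Dirichlet's theorem, applied to the remaining coordinates, yields an integer $1\le m\le\varepsilon^{-(n-d)}$ and $w\in\mathbb Z^n$ with $|w-m\xi|\le\sqrt n\,\varepsilon$. For $d=n$, take $m=1$ and $w=\xi$. With $r=c\delta_\ell/\varepsilon$, we have
$$r|w|\le Cc\,\varepsilon,\qquad\theta(w,p_2)\le\sqrt n\,\varepsilon,\qquad\delta_\ell/r=\varepsilon/c.$$
For small $c$ and large $\ell$, we thus have $w\ne0$, and (B) holds at $p_2$. The direction of $w$ tends to that of $\xi$, so $\theta(w,p_1)\ge r|w|$ for large $\ell$. Remark 3.1(b) and Proposition 3.1 complete the proof. □

### 4.2. The Typical Rate

For an invertible matrix $M$, let
$$F^M(x)=F(p_0+M(x-p_0)).$$
This substitution preserves regularity of $p_0$ and its Gauss rank. At corresponding points, it replaces $W(p)$ by $M^TW(p)$.

**Theorem 4.2.** Fix a pattern, and let $p_0$ be a regular point of $F$ with Gauss rank $d$. For almost every $M$, the point $p_0$ is nonresonant for $F^M$, and every run for $F^M$ that keeps $p_0$ has the following properties.

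(a) For every neighborhood $V$ of $p_0$ and all large $\ell$,
$$e_\ell(V)\ge\ell^{-1}\delta_\ell^{\,n/(n+d)}.$$

(b) Suppose that $d=\min\{n,2k-2\}$, that $\Pi$ is a grid, and that all $\nabla^2f_i(p_0)$ are positive definite. For every sufficiently small $V$ and all large $\ell$,
$$e_\ell(V)\le\ell\,\delta_\ell^{\,n/(n+d)}.$$

**Proof.** Each of the countably many equations $DF(p_0)Mu=0$, $u\in D$, defines a null set. This proves nonresonance.

By Remark 3.1(a), it suffices to study (A) and (B) for the spaces $W(p)$ of $F$, with $w$ ranging over
$$\Lambda=|\det M|^{1/n}M^{-T}\mathbb Z^n.$$
Null sets of lattices correspond to Lebesgue null sets of matrices, so Theorem 2.2 applies.

(a) Choose a unit vector $\nu\perp W(p_0)$. Let $J$ be a neighborhood of $p_0$ in $\mathcal S$ on which $\theta(\nu,p)\ge1/2$. The cone $\bigcup_{p\in J}W(p)$ contains a $d$-dimensional submanifold $\Gamma$ in the ball of radius $1/2$ about the origin. For small $r$, let $\Gamma_r$ be the open $r$-neighborhood of $\Gamma+4r\nu$. Its volume is at least $cr^{n-d}$.

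Every $\xi\in\Gamma_r$ satisfies $|\xi|\le1$ and $r\le\theta(\xi,p)\le5r$ for some $p\in J$. Consequently, every vector of $\Omega=(\delta_\ell/5r^2)\Gamma_r$ is nonzero and satisfies (A) at some point of $J$. Moreover,
$$\operatorname{vol}\Omega\ge c\,\delta_\ell^n/r^{n+d}.$$
Choose $r^{n+d}=\ell^{-2}\delta_\ell^n$. The probability that $\Lambda$ misses $\Omega$ is $O(\ell^{-2})$. By the Borel–Cantelli lemma, almost every $\Lambda$ meets $\Omega$ for all large $\ell$.

Let $J$ run through a countable neighborhood basis and apply Proposition 3.1. Since $n+d\ge3$, we obtain the lower bound $c\,\ell^{-2/3}\delta_\ell^{n/(n+d)}$, which implies (a).

(b) Fix a small compact neighborhood $J$ of $p_0$ in $\mathcal S$, and let
$$\mathcal C=\{\xi:\ |\xi|\le1,\ \xi\in W(p)\text{ for some }p\in J\}.$$
This set is contained in a Lipschitz image of a bounded subset of $\mathbb R^{2k-2}$, and also in the unit ball. Its $r$-neighborhood therefore has volume $O(r^{n-d})$.

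If $w$ satisfies (B) at a point of $J$, then $(r^2/\delta_\ell)w$ is within $r$ of $\mathcal C$. Such vectors $w$ lie in a set of volume $O(\delta_\ell^n/r^{n+d})$. Choose $r^{n+d}=\ell^2\delta_\ell^n$. By Theorem 2.2 and the Borel–Cantelli lemma, almost every $\Lambda$ has no nonzero point in this set for large $\ell$. Parts (a) and (c) of Proposition 3.2 now give
$$e_\ell(V)\le C\ell^{2/3}\delta_\ell^{n/(n+d)}+\sqrt n\,\delta_\ell.\qquad\square$$

**Corollary 4.1.** Fix a pattern, and let $\gamma$ be as in (1). For Lebesgue almost every $k$-tuple of strictly convex quadratics with $\mathcal P\subset\operatorname{int}Q$, the following statements hold.

(a) Every run, from any starting depth, satisfies $h(Q_\ell,\mathcal P)\ge\ell^{-1}\delta_\ell^\gamma$ for large $\ell$.

(b) For large $\ell$, we have $\ell^{-1}\delta_\ell^\gamma\le h(N_\ell,\mathcal P)\le\ell\,\delta_\ell^\gamma$.

(c) If $\Pi$ is a grid and $\ell_0$ is large, then $e_\ell(V)\le\ell\,\delta_\ell^\gamma$ for large $\ell$, where $V$ is a small neighborhood of the minimizer of $\sum f_i$.

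For $n\le2k-2$, the factors $\ell^{\pm1}$ can be replaced by constants.

**Proof.** Write $f_i=\frac12x^TH_ix+b_i\cdot x+\text{const}$, and let $p_0$ minimize $\sum f_i$. We work in the open set of tuples with $p_0\in\operatorname{int}Q$.

First, $p_0$ is regular with $d=\min\{n,2k-2\}$ for almost every tuple. The required ranks are expressed by nonvanishing minors, which are rational in the coefficients, so one example suffices. Translate $p_0$ to the origin, and let $\mathbf e_i$ be the coordinate vectors. Take $b_i=\mathbf e_i$ for $i<k$ and $b_k=-\sum_{i<k}\mathbf e_i$. Let $T$ exchange $\mathbf e_i$ and $\mathbf e_{k-1+i}$ for $i\le\min\{k-1,n-k+1\}$ and annihilate the other coordinate vectors. Then $H_1=I+T/2$, $H_2=I-T/2$, and $H_i=I$ for $i>2$ give the required ranks.

Second, if $n>2k-2$, almost every tuple has $\operatorname{rank}DF\ge k-1$ everywhere. Indeed, the $k\times n$ matrices of rank at most $k-2$ have codimension $2(n-k+2)>n$. For fixed $H_i$, the exceptional $(b_i)$ therefore form a null set. For the remaining tuples, the inverses of $\Phi(p,\cdot)|_E$ are bounded on all of $\mathcal P$, which is a Lipschitz image of the simplex. The volume estimate in the proof of Theorem 4.2(b) then holds with $J=\mathcal P$. If $n\le2k-2$, no volume estimate is needed, since (B) implies $r\le\sqrt{\delta_\ell}$.

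Third, for almost every tuple, $p_0$ has no dyadic coordinate. Every run then either keeps $p_0$ or deletes it, and in the latter case (a) is immediate.

For $F$ with these three properties, Theorems 4.1 and 4.2 and Propositions 3.1 and 3.2 prove the assertions for $F^M$, for almost every $M$ such that the Pareto set of $F^M$ lies in $\operatorname{int}Q$. Let $\mathcal N$ be the Borel set of tuples with $\mathcal P\subset\operatorname{int}Q$ that violate the assertions. By Fubini's theorem, there is an $M$ such that $F^M\notin\mathcal N$ for almost every $F$. The map $F\mapsto F^M$ preserves $p_0$ and is a diffeomorphism of the coefficient space. Hence $\mathcal N$ is null. □

### 4.3. Independent Test Points

A standard net argument shows that the exponent improves when the pattern is not repeated. Note that $n/(n+k-1)>\gamma$ for all $2\le k\le n$.

**Proposition 4.1.** Let the objectives be strongly convex, with $\mathcal P\subset\operatorname{int}Q$. Choose one uniform random point in each box of the complete partition of depth $\ell$, independently, and let $\tilde N_\ell$ be the set of nondominated ones. Almost surely,
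$$h(\tilde N_\ell,\mathcal P)=O\big((\ell\,\delta_\ell^n)^{1/(n+k-1)}\big).$$

**Proof.** Put $r^{n+k-1}=A\ell\,\delta_\ell^n$, with a large constant $A$. Choose a $cr^2$-net in $\mathcal P$ with $O(r^{-2n})=O(4^{n\ell})$ points. If $x\in Q$ and $\operatorname{dist}(x,\mathcal P)\ge r$, then (8) gives a net point $p$ with $f_i(p)<f_i(x)-\mu r^2/4$ for all $i$. By (9), all of $\mathcal E(p,r)$ dominates $x$.

This ellipsoid has volume at least $cr^{n+k-1}$. The probability that it contains no test point is
$$\prod_B\big(1-\delta_\ell^{-n}\operatorname{vol}(B\cap\mathcal E(p,r))\big)\le e^{-cA\ell}.$$
For large $A$, these probabilities are summable over all net points and depths. Thus, almost surely, $\tilde N_\ell$ eventually lies within $r$ of $\mathcal P$. Conversely, $\mathcal P$ lies within $C\delta_\ell$ of $\tilde N_\ell$, as in Proposition 3.2(b). □

## 5. Examples

**Example 5.1.** Consider the first test problem of Ref. 1, with its domain $[-5,5]^3$ in place of the unit cube:
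$$\begin{aligned}f_1&=(x_1-1)^4+(x_2-1)^2+(x_3-1)^2,\\ f_2&=(x_1+1)^2+(x_2+1)^4+(x_3+1)^2,\\ f_3&=(x_1-1)^2+(x_2+1)^2+(x_3-1)^4.\end{aligned}$$
For positive $\alpha$, the Hessian of $F_\alpha$ is positive definite and its minimizer lies in $(-1,1)^3$. There, $\nabla f_1$ and $\nabla f_3$ have signs $(-,-,-)$ and $(-,+,-)$, so they are independent. All these minimizers are therefore regular.

Suppose that they all had Gauss rank two. Then the derivatives of the gradients along $\mathcal P$ would stay in $W$, so $W$ would be a constant plane. By continuity, it would contain the gradients $(4,32,4)$ and $(0,4,0)$ at $(1,1,1)$, and the gradient $(-32,-4,-4)$ at $(-1,-1,-1)$. These vectors are independent, so some point has Gauss rank three.

Near this point and a suitable $\beta$, the map $\Phi$ is a submersion. Its local image contains a vector orthogonal to no element of the countable set $D$. This gives a nonresonant regular point of Gauss rank three. By Theorem 4.1, for every pattern and every sufficiently large starting depth,
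$$h(Q_\ell,\mathcal P)\ge c\sqrt{\delta_\ell}\qquad\text{for large }\ell.$$

**Example 5.2. Two Quadratics in Three Variables.** Let
$$f_i(x)=\tfrac12(x-a_i)^TH_i(x-a_i),\qquad i=1,2,\quad x\in\mathbb R^3,$$
with $H_i$ positive definite and $\mathcal P\subset\operatorname{int}Q$. The typical exponent is $3/5$ by Corollary 4.1. Individual problems are governed by the form
$$q(\xi)=\det\big(H_1^{-1}\xi,\ H_2^{-1}\xi,\ b\big),\qquad b=a_2-a_1.$$

**Theorem 5.1.** Suppose that $q$ is nondegenerate. Fix any pattern and put $h_\ell=h(N_\ell,\mathcal P)$. Then $h_\ell\ge c\delta_\ell^{2/3}$ for large $\ell$. Moreover:

(a) If $q$ is a multiple of an integer form without nontrivial integer zeros, then $h_\ell=\Theta(\delta_\ell^{2/3})$.

(b) If $q$ is a multiple of an integer form with a nontrivial integer zero, then $h_\ell=\Theta(\delta_\ell^{1/2})$.

(c) Otherwise, $\limsup h_\ell/\delta_\ell^{2/3}=\infty$.

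**Proof.** For $0\le t\le1$, put
$$\xi(t)=\big(tH_1^{-1}+(1-t)H_2^{-1}\big)^{-1}b,\qquad p(t)=a_1+tH_1^{-1}\xi(t).$$
The gradients at $p(t)$ are $t\xi(t)$ and $-(1-t)\xi(t)$. Thus $p(t)$ parametrizes $\mathcal P$, $W(p(t))=\mathbb R\xi(t)$, and $q(\xi(t))=0$.

If $\xi'(t)$ were a multiple of $\xi(t)$, both $H_i^{-1}\xi(t)$ would be multiples of $b$. This would give $\nabla q(\xi(t))=0$, contrary to nondegeneracy. Hence $t\mapsto\mathbb R\xi(t)$ is a local diffeomorphism into the projective conic $q=0$, and $p(t)$ is regular with Gauss rank two for $0<t<1$.

Each plane $u^\perp$ contains at most two lines of the cone $q=0$, so one of these regular points is nonresonant. Theorem 4.1 and the remark following Proposition 3.1 give the general lower bound.

Take a small open arc $J\subset\mathcal P$ about this point. Since $W$ takes two distinct values on $J$, every $w$ satisfies $\theta(w,p)\ge c|w|$ at some $p\in J$. By Remark 3.1(b) and Proposition 3.1, for small $r$ and large $\ell$,
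$$\text{(B) at a point of }J\quad\Longrightarrow\quad h_\ell\ge cr-\sqrt n\,\delta_\ell.\tag{10}$$

(a) Since $q$ vanishes on $W(p)$, condition (B) gives
$$c\le|q(w)|\le C|w|\,\theta(w,p)\le C\delta_\ell^2/r^3.$$
Apply Proposition 3.2(b).

(b) Projection from a rational point shows that rational points are dense in the conic. Thus some $W(p)$ with $p\in J$ contains an integer vector $w\ne0$. Apply (10) with $r=\sqrt{\delta_\ell/|w|}$. The upper bound follows from Proposition 3.2(b), since (B) implies $r\le\sqrt{\delta_\ell}$.

(c) Suppose that a nonzero rational form equals $\sigma q+\tau\lambda^2$, where $\lambda$ is linear. Then $\tau\ne0$. The rational form determines $\ker\lambda$, because a nonzero multiple of $q$ is not a linear combination of two squares. Hence only countably many tangent planes violate the hypothesis of Theorem 2.3. Choose $p(t)\in J$ such that the tangent plane $\ker\lambda$ along $\xi(t)$ satisfies it.

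For each $\varepsilon>0$, there is $w\in\mathbb Z^3$ with $|q(w)|<\varepsilon$ and $0<|\lambda(w)|<\varepsilon$. Necessarily $|w|\to\infty$ as $\varepsilon\to0$. In suitable linear coordinates, $q$ is proportional to $y_1y_3-y_2^2$, $\lambda=y_3$, and $\xi(t)$ lies on the first axis. It follows that $\mathbb Rw\to\mathbb R\xi(t)$. Since $\nabla q(\xi(t))\neq0$, some $p\in J$ satisfies $\theta(w,p)\le C\varepsilon/|w|$.

Choose $\ell$ with $C^2\varepsilon^2\le\delta_\ell|w|^3<2C^2\varepsilon^2$. Then (B) holds with $r=\sqrt{\delta_\ell/|w|}$, and
$$r/\delta_\ell^{2/3}=(\delta_\ell|w|^3)^{-1/6}\to\infty.$$
Now use (10). □

For a concrete instance, let $a_1$ be the center of $Q$, let $b$ be a small nonzero multiple of $(1,1,1)$, and take
$$H_1=I,\qquad H_2^{-1}=\begin{pmatrix}1&0&-1\\0&3&1\\-1&1&2\end{pmatrix}.$$
Then $q$ is proportional to $\xi_1^2+\xi_2^2-2\xi_3^2$, and the error has order $\delta_\ell^{1/2}$. Now replace $x_3-\frac12$ by $\sqrt{2/3}\,(x_3-\frac12)$ in both objectives. The form becomes proportional to $\xi_1^2+\xi_2^2-3\xi_3^2$, which has no nontrivial integer zero by descent modulo 3. This change of units improves the order to $\delta_\ell^{2/3}$.

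**Example 5.3.** Nonresonance cannot be omitted from Proposition 3.1(a). For $n=k=2$ and $m\ge1$, let
$$f_{1,2}(x)=\big(x_2-\tfrac12-m(x_1-\tfrac12)\big)^2+\big(x_1-\tfrac12\pm\tfrac1{4m}\big)^2.$$
The Pareto set is a segment of width $1/(2m)$ and height $1/2$. Apart from its endpoints, it consists of regular points, and all are resonant with $u=(0,1)$.

At most two test points on a vertical line pass the dominance test, so each column retains at most $2s$ boxes. The segment meets at most $1/(2m\delta_\ell)+2$ columns, and each box covers at most the fraction $2\delta_\ell$ of it. Hence $Q_\ell$ covers at most the fraction $2s/m+8s\delta_\ell$ of the Pareto set. For $m>4s$, most of the set is lost from every starting depth.

## 6. Conclusions

With a fixed pattern of test points, the sampling algorithm cannot improve on the exponent $\max\{1/2,\ n/(n+2k-2)\}$ for almost every strictly convex quadratic problem with $2\le k\le n$ and interior Pareto set. Enlarging the pattern leaves this exponent unchanged, whereas independent sampling of the complete partition improves it.

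The matching upper bound is global for the nondominated test points of the complete partition. For the multilevel algorithm, we have proved it only locally and for grids, and Example 5.3 shows that resonances can destroy convergence altogether. Test points chosen adaptively from earlier function values lie outside these lower bounds, and their best possible rate remains to be determined.
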